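\documentclass[12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=16.3cm]{geometry}
\usepackage{amsthm,amssymb,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\opp}{\mathtt{opp}}
\DeclareMathOperator{\head}{\mathtt{head}}
\DeclareMathOperator{\sw}{\mathtt{sw}}

\begin{document}
\begin{frontmatter}

\title{How Far Beyond Pairwise Comparisons?\\ The Exact Representation Threshold of Setwise Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how well voters can be represented by rules that only know the plurality scores in subsets of at most $k$ candidates. The \emph{opposition} to a set of candidates is the largest fraction of voters who prefer a common outsider to all its members. Let $q_k=\lfloor (k+1)^2/4\rfloor$. No deterministic rule of this kind can guarantee an opposition below $1/q_k$, even if it selects all candidates but one. Conversely, the exact scores determine a ranking whose first $K$ candidates have opposition at most $(1+\eta)/q_k+O_\eta(1/K)$, for all $K$ and all $\eta>0$. Hence contests of size $\Theta(\sqrt K)$ are necessary and sufficient to guarantee opposition $O(1/K)$ with $K$ seats. Moreover, three-way contests always identify a Condorcet winning set of bounded size, which pairwise contests do not. We then consider polls in which each of $N$ random voters names a favorite among at most $k$ candidates. If $N$ is at least a fixed power of the number $m$ of candidates and $K\le m/2$, the best expected opposition is $\Theta(1/K+1/(k\min\{k,\log N\}))$, and it is reached in time polynomial in $N$. We conclude by showing that, with exact scores and unit-sum utilities, the optimal distortion of a randomized rule is $\Theta(\sqrt m+m/k^2)$.
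\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A \emph{Social Welfare Function} (SWF) turns the rankings submitted by the voters into one ranking of the candidates. Many classical SWFs, such as those of Borda, Copeland and Kemeny, only read the weighted majority graph \cite{fishburn}. Building on work by Baldiga and Green \cite{baldiga} and Lu and Boutilier \cite{lu}, Gilbert, Portoleau and Spanjaard \cite{gps} proposed a larger class. Its members may use the results of all \emph{setwise contests} of size at most $k$: for each set $S$ of at most $k$ candidates, the number of voters whose favorite in $S$ is a given candidate. They studied one member of the class, the $k$-wise Kemeny rule, and called for a study of the others.

Their motivation was that pairwise comparisons can overlook a candidate who is the favorite of nearly half of the electorate. This raises a question about the class as a whole: how large a group of voters can still be overlooked by the \emph{best} rule based on contests of size $k$?

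We measure this in a standard way \cite{elkind,aziz}. The \emph{opposition} to a set $W$ of candidates is the largest fraction of voters who agree on an outsider that they prefer to every member of $W$. If complete rankings are available, one can always select $K$ candidates with opposition $O(1/K)$ \cite{jmw}, and this order of magnitude is optimal. One would like the first $K$ positions of the output ranking to have this property for every $K$. The $k$-wise Kemeny rule, which pursues another objective, does not have it.

\begin{example}\label{ex:kemeny}
Suppose that 51 voters submit $c_1\succ c_2\succ\dots\succ c_m$ and 49 submit the reverse ranking. The first ranking agrees with the majority in every contest, so the $k$-wise Kemeny rule returns it for every $k$. For each $K<m$, the first $K$ candidates have opposition $0.49$. Yet the set $\{c_1,c_m\}$ has opposition $0$.
\end{example}

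Other rules do better on this profile. The next example exhibits an obstacle that no rule avoids.

\begin{example}\label{ex:hidden}
A quarter of the voters rank a candidate $a$ first. Each remaining voter places each other candidate above $a$ independently with probability $2/3$. The candidates on either side of $a$ are ordered uniformly at random. Candidate $a$ receives a share $\frac14+\frac34\cdot\frac13=\frac12$ in each of its pairwise contests, and $\frac14+\frac34\cdot\frac19=\frac13$ in each of its three-way contests. All contests of size at most 3 are therefore tied. They do not reveal which candidate is $a$, however many candidates there are.
\end{example}

Our main result is that obstacles of this kind are the worst ones. The infimum of the oppositions that can be guaranteed by selecting a bounded number of candidates, from the exact results of the contests of size at most $k$, is
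\[
\frac1{q_k},\qquad\text{where } q_k=\left\lfloor\frac{(k+1)^2}{4}\right\rfloor .
\]
The first values are given in Table~\ref{tab:q}. The threshold decreases quadratically in $k$. Thus, although the opposition to $K$ candidates is defined by contests of size $K+1$, contests of size $O(\sqrt K)$ are enough to make it $O(1/K)$.

\begin{table}[ht]
\centering
\caption{\label{tab:q}Representation threshold of contests of size at most $k$.}
\begin{tabular}{cccccccc}
\hline
$k$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\hline
$1/q_k$ & $1/2$ & $1/4$ & $1/6$ & $1/9$ & $1/12$ & $1/16$ & $1/20$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} gives the definitions and discusses related work. Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:upper} defines, by exhaustive search, a deterministic SWF whose first $K$ candidates have opposition at most $(1+\eta)/q_k+O_\eta(1/K)$ for all $K$ and $\eta>0$ (Theorem~\ref{thm:main}). It also shows that, on every profile, contests of size $O_\eta(\sqrt K)$ match the best set of $K$ candidates, up to $\eta K$ additional seats and $\eta/K$ additional opposition (Theorem~\ref{thm:instance}). In Section~\ref{sec:poll}, exact results are replaced by a poll with one question per voter. We give an algorithm that is polynomial in the size of the poll, and a lower bound that matches it for polynomially large polls (Theorem~\ref{thm:poll}). Section~\ref{sec:dist} determines, up to a constant factor, the optimal unit-sum distortion of the randomized rules in the class (Theorem~\ref{thm:dist}). The constants hidden in the $O(\cdot)$ notation are large, and we have not tried to reduce them.

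\section{Preliminaries}\label{sec:prelim}

We consider a set $C$ of $m$ candidates and an integer $k$ with $2\le k\le m$. Each voter has a ranking of $C$. A profile $\PP$ is a probability distribution on rankings, where $\PP(r)$ is the fraction of voters with ranking $r$. Our upper bounds allow real weights. The profiles in our lower bounds have rational weights, so they can be realized with a common finite number of voters.

\subsection{Notations and Definitions}

We write $a\succ_r S$ if $r$ ranks $a$ above every member of $S$, which always holds for $S=\emptyset$. The set of the first $K$ candidates of $r$ is denoted by $\head_K(r)$. For $a\notin S$, the share of $a$ in the contest on $S\cup\{a\}$ is
\[
\pi_\PP(a,S)=\Pr_{r\sim\PP}[a\succ_r S].
\]

\begin{definition}
Two profiles $\PP$ and $\PP'$ are \emph{$k$-equivalent} if $\pi_\PP(a,S)=\pi_{\PP'}(a,S)$ whenever $a\notin S$ and $|S|\le k-1$. A rule is \emph{$k$-wise} if it has the same output, or the same output distribution, on $k$-equivalent profiles.
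\end{definition}

\begin{definition}
The \emph{opposition} to $W\subseteq C$ is $\opp_\PP(W)=\max_{a\notin W}\pi_\PP(a,W)$, with $\opp_\PP(C)=0$. The \emph{$k$-wise opposition} $\opp^k_\PP(W)$ is the maximum of $\opp_{\PP'}(W)$ over the profiles $\PP'$ that are $k$-equivalent to $\PP$.
\end{definition}

Neither quantity increases when candidates are added to $W$. The $k$-wise opposition is an upper bound on the opposition, and it only depends on the contests of size at most $k$. A set with opposition below $1/2$ is a \emph{Condorcet winning set} \cite{elkind}. A set of $K$ candidates with opposition below $1/K$ is \emph{locally stable} for the Hare quota \cite{aziz}, so opposition $O(1/K)$ is a constant-factor approximation of local stability.

\subsection{Related Work}

Several recent works study the information carried by small subsets of candidates. Halpern, Hossain and Tucker-Foltz \cite{hht} characterize the scoring rules that can be computed from the restrictions of a profile to $k$ candidates. Using profiles that are indistinguishable from the uniform one, they show that plurality is not among them if $k<m$. Ouaguenouni et al.\ \cite{oua} classify disagreement measures by the size of the contests that they require, and prove that this hierarchy is strict. Charikar et al.\ \cite{crtw} study the metric distortion of \emph{$k$-tournament rules}, which see all restrictions to $k$ candidates. Our lower bounds hold for these more general rules, whereas our upper bounds only use top choices.

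\subsubsection{Comparison with known constructions of stable sets}

Jiang, Munagala and Wang \cite{jmw} obtained opposition $16/K$ by rounding the stable lotteries of Cheng et al.\ \cite{cjmw} in stages of decreasing size. Charikar et al.\ \cite{six} improved the constant, using lotteries defined by a function of the candidates' positions, and proved that a Condorcet winning set of size six always exists. Song, Nguyen and Lin \cite{five} reduced this size to five. These works assume complete rankings. Haghtalab et al.\ \cite{leader} study representative rankings when each sampled voter compares only some candidates, with queries of size about $K$ for $K$ positions. The case $k=2$ of our upper bound follows from results on approximately dominating sets \cite{bct,crw}, and we borrow from \cite{crw} the analysis of a sample through its empirical distribution function.

The work closest to ours in technique is that of Cai et al.\ \cite{cai}, who determine the randomized metric distortion of $k$-tournament rules for $k\le4$. They use lotteries defined by polynomials, and they hide a special candidate among ordinary ones by means of random scores. Lemmas~\ref{lem:hidden} and~\ref{lem:eq} below rest on the same two ideas. Our main task is to pass from a lottery to an actual set of candidates. The rounding of \cite{jmw} removes, at each stage, the voters who are already well represented, and small contests do not tell who they are. We keep its stages but replace the removal of voters by polynomial weights.

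\subsubsection{Comparison with approximate inclusion--exclusion}

Linial and Nisan \cite{ln} showed that the probability of a union of $K$ events is approximately determined by their intersections of order about $\sqrt K$. Chierichetti et al.\ \cite{rum} proved in this spirit that contests of size $O(\sqrt m)$ determine all contests up to a small constant error. A conjunction of $K$ bits can be approximated within $1/K$ by a polynomial of degree $O(\sqrt{K\log K})$, and this degree is optimal \cite{bcwz}. Together with \cite{jmw}, this already gives a $k$-wise rule with opposition $O((\log k)/k^2)$: estimate the opposition to every set of about $k^2/\log k$ candidates and keep the best one. That argument misses the threshold by an unbounded factor, says nothing for small $k$, and inspects exponentially many sets. We do not estimate the opposition to arbitrary sets. Instead, we build a set together with a low-degree upper bound on its opposition.

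\section{What Setwise Contests Cannot Detect}\label{sec:lower}

In this section, we extend Example~\ref{ex:hidden} to every $k$. We need two lemmas. The first one collects classical facts on quadrature, and it is also used for the upper bound.

\begin{lemma}\label{lem:quad}
For every $k\ge2$, there exist:
\begin{enumerate}
\item[(i)] a random variable $Y_k\in[0,1]$, all of whose moments are rational, with $\Pr[Y_k=0]=1/q_k$ and $\EE f(Y_k)=\int_0^1f$ for every polynomial $f$ of degree at most $k-1$;
\item[(ii)] a polynomial $f_k$ of degree $k-1$ with $f_k(0)=1$ and $\int_0^1f_k=1/q_k$, such that $0\le f_k\le1$ and $|f_k'|\le2k^2$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_n^{(\alpha,\beta)}$ denote the Jacobi polynomials. We use two quadrature rules with positive weights \cite[25.4.31--32]{as}, rescaled to $[0,1]$.
\begin{itemize}
\item If $k=2p-1$, let $H(x)=P^{(1,0)}_{p-1}(1-2x)$. The nodes of the Radau rule are $0$ and the zeros of $H$. It is exact up to degree $2p-2$ and gives weight $1/p^2$ to $0$. Put $f_k=(H/H(0))^2$.
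\item If $k=2p$, let $H(x)=P^{(1,1)}_{p-1}(1-2x)$. The nodes of the Lobatto rule are $0$, $1$ and the zeros of $H$. It is exact up to degree $2p-1$ and gives weight $1/(p(p+1))$ to $0$. Put $f_k=(1-x)(H/H(0))^2$.
\end{itemize}
In both cases the weight of $0$ is $1/q_k$. Let $Y_k$ be a node drawn according to the weights. The nodes are the roots of a rational polynomial of degree at most $k$. Reducing $x^j$ modulo this polynomial and using exactness shows that $\EE Y_k^j$ is rational.

Since $f_k$ vanishes at every node except $0$, we have $\int_0^1 f_k=\EE f_k(Y_k)=1/q_k$. The maximum of $|H|$ on $[0,1]$ is attained at $0$ \cite[Theorem 7.32.1]{szego}, so $0\le f_k\le 1$. Finally, Markov's inequality states that $\max|f'|\le2d^2\max|f|$ on $[0,1]$ for a polynomial $f$ of degree $d$.
\end{proof}

The second lemma has two parameters, whose general values are needed in Section~\ref{sec:poll}. Example~\ref{ex:hidden} is the case $\ell=k=3$ and $L=1$.

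\begin{lemma}\label{lem:hidden}
Let $a\in C$, let $2\le\ell\le k$, and let $L\in(0,1]$ be rational. There is a profile $\PP_a$ with rational weights in which a fraction at least $L/q_\ell$ of the voters rank $a$ first, and whose restriction to any set of at most $k$ candidates is within total variation distance $\binom{k-1}{\ell}L^\ell$ of the uniform distribution.
\end{lemma}

\begin{proof}
Declare each candidate \emph{early} independently with probability $L$. The early candidates are ranked first, and the others follow in uniformly random order. The early candidates are ordered by increasing independent scores. The score of $a$ is $Y_\ell$ and the other scores are uniform in $[0,1]$. Then $a$ is first with probability at least $L/q_\ell$.

If the score of $a$ were uniform too, the ranking would be uniform. Fix a set $S$ with $|S|\le k$ and condition on its early members. The law of the score of $a$ only matters if $a$ is one of them. Suppose that there are $j$ others. A given order of the early members, with $i$ of them before $a$, has probability
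\[
\frac{\EE[Y_\ell^{\,i}(1-Y_\ell)^{j-i}]}{i!\,(j-i)!}.
\]
If $j\le\ell-1$, this is the same as for a uniform score, by Lemma~\ref{lem:quad}. The event $j\ge\ell$ has probability at most $\binom{k-1}{\ell}L^\ell$, which gives the bound on the distance. The same formula, applied to $S=C$, shows that the weights are rational.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K<m$. Every deterministic $k$-wise rule that selects at most $K$ candidates has opposition at least $\max\{1/q_k,1/(K+1)\}$ on some profile. For a randomized rule, the expected opposition is at least $\max\{(1-K/m)/q_k,1/(K+1)\}$ on some profile.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hidden} with $\ell=k$ and $L=1$. The distance is $0$, so the rule behaves identically on all the profiles $\PP_a$. A deterministic rule leaves some candidate $a$ out, and a randomized rule leaves some $a$ out with probability at least $1-K/m$. When this happens, the opposition in $\PP_a$ is at least $1/q_k$. For the other term, take a profile in which each of $K+1$ candidates is ranked first by a fraction $1/(K+1)$ of the voters.
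\end{proof}

\section{Aggregation with Polynomial Certificates}\label{sec:upper}

We now turn to the upper bound. We first explain how small contests can certify that a set has little opposition. We then build certificates that are optimal up to a constant factor, and use them to reach the threshold.

\subsection{Statistics and Certificates}

To avoid ties, we replace each candidate by a continuum of copies. Let $\Omega=C\times[0,1]$. In a ranking $r$, the copy $(c,s)$ is above $(c',s')$ if $c\succ_r c'$, or if $c=c'$ and $s<s'$. For a probability measure $\mu$ on $\Omega$, the \emph{position} $x_r^\mu(\omega)\in[0,1]$ is the measure of the set of copies strictly above $\omega$. A lottery $\Delta$ on $C$ is viewed as a measure on $\Omega$, with $s$ uniform. For each fixed $r$, we have the following facts.
\begin{enumerate}
\item[(F1)] If $\omega$ is drawn from a lottery $\Delta$, then $x_r^\Delta(\omega)$ is uniform in $[0,1]$.
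\item[(F2)] If $\mu$ is the empirical measure of $K$ independent draws from $\Delta$, then almost surely $x_r^\mu(\omega)=G_K(x_r^\Delta(\omega))$ for all $\omega$. Here $G_K(x)=|\{i:X_i<x\}|/K$, where $X_1,\dots,X_K$ are independent and uniform in $[0,1]$.
\end{enumerate}
Indeed, the positions of the copies of $c$ fill an interval of length $\Delta(c)$, and these intervals tile $[0,1]$. In (F2), the $X_i$ are the positions of the draws.

\begin{definition}
A function $F(r,\omega)$ is a \emph{statistic} of degree $d$ and weight $w$ if, for each $\omega=(a,s)$, there is a random pair $(\xi,S)$ with $|\xi|\le w$, $S\subseteq C\setminus\{a\}$ and $|S|\le d$ such that
\[
F(r,\omega)=\EE\big[\xi\,\one[a\succ_r S]\big]\quad\text{for every ranking } r.
\]
Its \emph{mean} at $a$ in a profile $\PP$ is $\overline F(a)=\EE_{r\sim\PP}\int_0^1F(r,(a,s))\,ds$.
\end{definition}

The weight only matters in Section~\ref{sec:poll}. We build statistics in three ways.
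\begin{itemize}
\item The function $(1-x_r^\mu(\omega))^j$ has degree $j$ and weight $1$. Draw $j$ copies from $\mu$, and let $S$ consist of their candidates other than $a$. Let $\xi=0$ if a copy of $a$ above $\omega$ was drawn, and $\xi=1$ otherwise.
\item In a product, degrees add and weights multiply. Draw independent pairs and use $(\xi\xi',S\cup S')$.
\item A combination $\sum_i\lambda_iF_i$ has degree $\max_id_i$ and weight $\sum_i|\lambda_i|w_i$. Draw $i$ with probability proportional to $|\lambda_i|w_i$, draw a pair for $F_i$, and rescale $\xi$.
\end{itemize}
In particular, $f(x_r^\mu(\omega))$ is a statistic of degree $\deg f$ for every polynomial $f$.

\begin{definition}
A \emph{certificate} for $W\subseteq C$ is a statistic $F$ with $0\le F\le1$ such that $F(r,(a,s))=1$ whenever $a\notin W$ and $a\succ_r W$. Its \emph{size} is $|W|$, and its \emph{value} in $\PP$ is $\max_{a\notin W}\overline F(a)$, or $0$ if $W=C$.
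\end{definition}

Note that the product of certificates for $W$ and $W'$ is a certificate for $W\cup W'$.

\begin{lemma}\label{lem:cert}
If $W$ has a certificate of degree at most $k-1$ and value $\alpha$ in $\PP$, then $\opp^k_\PP(W)\le\alpha$.
\end{lemma}

\begin{proof}
The mean $\overline F(a)$ is a fixed linear combination of the shares $\pi_\PP(a,S)$ with $|S|\le k-1$. It is thus the same in every profile $\PP'$ that is $k$-equivalent to $\PP$. For $a\notin W$, it is at least $\pi_{\PP'}(a,W)$.
\end{proof}

We also need polynomials that equal $1$ at $0$ and then fall quickly. We compose a power of the Fej\'er kernel with $(1-x)^b$. Such a substitution is a known way to trade degree for weight \cite{hv}.

\begin{lemma}\label{lem:kernel}
Let $p,b\ge1$ be integers and $M=p^2b$. There is a polynomial $g=g_{p,b}$ of degree $(2p-1)b$ such that, on $[0,1]$,
\[
\max\{0,1-Mx\}\le g(x)\le\min\{1,(Mx)^{-2}\}.
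\]
In particular, $g(0)=1$ and $\int_0^1g\le2/M$. The statistic $g(x_r^\mu(\omega))$ has weight $81^{p-1}$.
\end{lemma}

\begin{proof}
Write $y=(1-x)^b=\cos^2\theta$ and put
\[
h=\left(\frac{\sin p\theta}{p\sin\theta}\right)^2=\left(\frac{U_{p-1}(\sqrt y)}{p}\right)^2,\qquad g=yh^2,
\]
where $U_{p-1}$ is the Chebyshev polynomial of the second kind. Then $h$ is a polynomial of degree $p-1$ in $y$, and $0\le h\le\min\{1,1/(p^2(1-y))\}$. As $y\le e^{-bx}$,
\[
g\le\frac{y}{p^4(1-y)^2}\le\frac1{4p^4\sinh^2(bx/2)}\le\frac1{(Mx)^2}.
\]
For the lower bound, the inequality $|\sin j\theta|\le|j\sin\theta|$ gives
\[
h=\frac1{p^2}\sum_{i,j=1}^p\cos 2(i-j)\theta\ \ge\ 1-\frac{2(1-y)}{p^2}\sum_{i,j=1}^p(i-j)^2=1-\frac{p^2-1}{3}(1-y).
\]
Hence $1-g\le(1-y)+2(1-h)\le p^2(1-y)\le Mx$. Finally, the recurrence $U_{n+1}(t)=2tU_n(t)-U_{n-1}(t)$ shows that the absolute values of the coefficients of $U_{p-1}$ sum to at most $3^{p-1}$. Those of $g$, as a polynomial in $1-x$, therefore sum to at most $81^{p-1}$.
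\end{proof}

\subsection{Certificates of Value $O(1/K+1/k^2)$}

Fix $b\in\{1,4,16,\dots\}$. For each $M\in\{1,4,16,\dots\}$, let $g_M=g_{\sqrt{M/b},\,b}$ if $M\ge b$, and $g_M=g_{1,M}$ otherwise. In both cases, $g_M$ satisfies the inequalities of Lemma~\ref{lem:kernel}, with degree at most $2\sqrt{Mb}$ and weight at most $81^{\sqrt{M/b}}$.

We use the exponential weights algorithm \cite[Theorem 2.2]{cbl}. In round $t$, it proposes a lottery $\Delta_t$ on $C$ and then receives an arbitrary gain vector in $[0,1]^C$. After $T=\lceil\varepsilon^{-2}\ln m\rceil$ rounds, the average gain of any candidate exceeds the average gain of the lotteries by at most $\varepsilon$.

The procedure below maintains a statistic $R_j(r,\omega)$. It represents the part of the support of a voter $r$ for an outsider $\omega$ that has not yet been accounted for. Each stage accounts for the outsiders that the voter ranks near the top of some lotteries. It then selects candidates which, with good probability, the voter prefers to the remaining outsiders.

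\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{PROCEDURE} $\textsc{Select}(M,b)$, where $M=4^J$.\\
Set $W=\emptyset$, $R_0=1$ and $\varepsilon=1/(4M^2)$. For $j=0,\dots,J$, with $M_j=M/4^j$:
\begin{enumerate}
\item Run the exponential weights algorithm for $T$ rounds. The gain of $a$ in round $t$ is an estimate, in $[0,1]$, of the mean at $a$ of $R_j(r,\omega)\,g_{M_j}(x_r^{\Delta_t}(\omega))$. Put
\[
\psi_j(r,\omega)=\frac1T\sum_{t=1}^Tg_{M_j}(x_r^{\Delta_t}(\omega)).
\]
\item Independently for $i=1,\dots,180$, pick a uniform round $t_i$ and draw $256M_j$ independent copies from $\Delta_{t_i}$. Let $\mu_i$ be their empirical measure, and add their candidates to $W$.
\item Put $R_{j+1}=R_j\,(1-\psi_j)\prod_{i=1}^{180}g_{256M_j}(x_r^{\mu_i}(\omega))$.
\end{enumerate}
Return $W$ and $F=\sum_{j=0}^JR_j\psi_j+R_{J+1}$.
}}
\medskip

The key point is that each stage shrinks $R_j$ for all outsiders at once.

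\begin{lemma}\label{lem:shrink}
Fix a stage $j$, arbitrary lotteries $\Delta_1,\dots,\Delta_T$ and a ranking $r$. Over the random choices of Step~2,
\[
\EE\ \sup_{\omega}\ \Big[(1-\psi_j(r,\omega))\prod_{i}g_{256M_j}(x_r^{\mu_i}(\omega))\Big]\le\frac18 .
\]
\end{lemma}

\begin{proof}
All factors lie in $[0,1]$. Let $\theta=1/(32M_j)$, and call $\omega$ \emph{low} in round $t$ if $x_r^{\Delta_t}(\omega)>\theta$. Let $A$ be the set of copies that are low in at least $T/32$ rounds.

If $\omega$ is not low in round $t$, then $g_{M_j}(x_r^{\Delta_t}(\omega))\ge31/32$. For $\omega\notin A$, we thus have $1-\psi_j(r,\omega)\le1-(31/32)^2\le1/16$.

Suppose now that $A\neq\emptyset$. The set of rounds in which $\omega$ is low grows as $\omega$ moves down the ranking $r$. These sets form a finite chain, so there are at least $T/32$ rounds in which \emph{all} of $A$ is low. Call an index $i$ \emph{successful} if $t_i$ is one of these rounds and the function $G$ associated with $\mu_i$ by (F2) satisfies $G(\theta)\ge\theta/2$. Given $t_i$, Chebyshev's inequality shows that the latter condition fails with probability at most $4/(256M_j\theta)=1/2$. Hence no index is successful with probability at most $(63/64)^{180}\le1/16$.

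If $i$ is successful, every $\omega\in A$ has $x_r^{\mu_i}(\omega)\ge\theta/2$, so the $i$th factor is at most $(256M_j\theta/2)^{-2}=1/16$. The supremum is therefore at most $1/16$, except with probability at most $1/16$.
\end{proof}

\begin{proposition}\label{prop:select}
There is an absolute constant $\kappa\ge1$ such that, for every profile:
\begin{enumerate}
\item[(i)] $\textsc{Select}(M,b)$ returns a certificate $F$ for $W$ of size at most $\kappa M$ and degree at most $\kappa\sqrt{Mb}$;
\item[(ii)] there is a random variable $Z\ge0$ with $\EE Z\le5/M$ such that the value of $F$ is at most $Z$ whenever all estimates have error at most $\varepsilon$;
\item[(iii)] the statistics of Step~1 have degree at most $\kappa\sqrt{Mb}$ and a weight $w$ with $w^2\le4M\,2^{\kappa\sqrt{M/b}}$.
\end{enumerate}
In particular, for each power $M$ of $4$, every profile has a certificate of size at most $\kappa M$, degree at most $\kappa\sqrt M$ and value at most $5/M$.
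\end{proposition}

\begin{proof}
We have $0\le R_j\psi_j+R_{j+1}\le R_j$, so $0\le F\le R_0=1$. If $a\notin W$ and $a\succ_rW$, then all the positions $x_r^{\mu_i}((a,s))$ are $0$. In this case $R_j\psi_j+R_{j+1}=R_j$ for all $j$, and $F=1$. Thus $F$ is a certificate for $W$.

Stage $j$ adds $O(M_j)$ candidates, increases the degree by $O(\sqrt{M_jb})$, and multiplies the weight by at most $2\cdot81^{(1+180\cdot16)\sqrt{M_j/b}}$. The $M_j$ decrease geometrically and $2^{J+1}=2\sqrt M$. This proves (i) and (iii).

For (ii), let $\rho_j=\EE_{r\sim\PP}\sup_\omega R_j(r,\omega)$. Applying Lemma~\ref{lem:shrink} to each $r$, conditionally on the past, gives $\EE\rho_j\le8^{-j}$, whatever the estimates are. By (F1), the true gain of the lottery $\Delta_t$ in stage $j$ is
\[
\EE_{r\sim\PP}\,\EE_{\omega\sim\Delta_t}\big[R_j(r,\omega)\,g_{M_j}(x_r^{\Delta_t}(\omega))\big]\le\rho_j\int_0^1g_{M_j}\le\frac{2\rho_j}{M_j}.
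\]
The true average gain of a candidate $a$ is $\overline{R_j\psi_j}(a)$. If all estimates have error at most $\varepsilon$, it is thus at most $2\rho_j/M_j+3\varepsilon$, and the value of $F$ is at most
\[
Z=\sum_{j=0}^J\Big(\frac{2\rho_j}{M_j}+3\varepsilon\Big)+\rho_{J+1}.
\]
Since $J+1\le M$, we get $\EE Z\le\frac4M+\frac3{4M}+\frac1{8M}\le\frac5M$. For the last claim, take $b=1$, use exact means, and fix an outcome with $Z\le5/M$.
\end{proof}

Let $M$ be the largest power of $4$ with $\kappa M\le K$ and $\kappa\sqrt M\le k-1$. Proposition~\ref{prop:select} and Lemma~\ref{lem:cert} give
\begin{equation}\label{eq:coarse}
\min_{|W|\le K}\opp^k_\PP(W)=O\Big(\frac1K+\frac1{k^2}\Big).
\end{equation}
If there is no such $M$, then $K$ or $k$ is bounded and the equation is trivial.

\subsection{Reaching the Threshold}

To obtain the exact constant, we spend almost all of the available degree on the polynomial of Lemma~\ref{lem:quad}, and apply it to a sample from a suitable lottery. The sample is atypical for a few voters, and Proposition~\ref{prop:select} takes care of them. By Lemma~\ref{lem:cert}, we only have to show that a good certificate \emph{exists}, so the proofs may use the whole profile. Throughout this subsection, $b=1$.

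\begin{lemma}\label{lem:eq}
For every profile $\PP$ and every continuous function $\varphi$ on $[0,1]$, there is a lottery $\Delta$ such that, for all $a\in C$,
\[
\Phi_a(\Delta):=\EE_{r\sim\PP}\int_0^1\varphi\big(x_r^\Delta((a,s))\big)\,ds\le\int_0^1\varphi .
\]
\end{lemma}

\begin{proof}
Each $\Phi_a$ is continuous, and $\sum_a\Delta(a)\Phi_a(\Delta)=\int_0^1\varphi$ by (F1). Let $z_a=\max\{0,\Phi_a(\Delta)-\int_0^1\varphi\}$ and $z=\sum_az_a$. By Brouwer's theorem, the map $\Delta\mapsto((\Delta(a)+z_a)/(1+z))_{a\in C}$ has a fixed point. There, $z_a=z\Delta(a)$ for all $a$. If $z>0$, then $\Phi_a(\Delta)>\int_0^1\varphi$ on the whole support of $\Delta$, which contradicts the identity above.
\end{proof}

\begin{lemma}\label{lem:round}
Let $f$ be a polynomial with $f(0)=1$ and $0\le f\le1$ on $[0,1]$, let $\varphi\ge0$ be continuous, and let
\[
\gamma=\EE\sup_{x\in[0,1]}\max\{0,f(G_K(x))-\varphi(x)\}.
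\]
Then every profile has:
\begin{enumerate}
\item[(i)] a certificate of size at most $K$, degree $\deg f$ and value at most $\int_0^1\varphi+\gamma$;
\item[(ii)] for each power $M$ of $4$, a certificate of size at most $K+\kappa M$, degree at most $\deg f+\kappa\sqrt M$ and value at most $\int_0^1\varphi+5\gamma/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Delta$ from Lemma~\ref{lem:eq} and let $\mu$ be the empirical measure of $K$ draws from $\Delta$. Then $F(r,\omega)=f(x_r^\mu(\omega))$ is a certificate for the set of drawn candidates. Let $\gamma_r\ge0$ be the smallest number such that
\[
F(r,\omega)\le\varphi(x_r^\Delta(\omega))+\gamma_r\quad\text{for all }\omega .
\]
By (F2), $\EE\gamma_r\le\gamma$ for each $r$. We can thus fix the draws so that $\overline\gamma=\sum_r\PP(r)\gamma_r\le\gamma$. The value of $F$ is at most $\int_0^1\varphi+\overline\gamma$. This proves (i), and also (ii) if $\overline\gamma=0$.

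Otherwise, apply Proposition~\ref{prop:select} to the profile $\PP'(r)=\PP(r)\gamma_r/\overline\gamma$. It gives a certificate $F'$ of value at most $5/M$ in $\PP'$. As $0\le F'\le1$ and $\varphi\ge0$, we have $FF'\le\varphi(x_r^\Delta(\omega))+\gamma_rF'$. Hence $FF'$ has value at most $\int_0^1\varphi+5\overline\gamma/M$ in $\PP$.
\end{proof}

We also use the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{massart}: the variable $D_K=\sup_x|G_K(x)-x|$ satisfies $\Pr[D_K>t]\le2e^{-2Kt^2}$. Therefore
\begin{equation}\label{eq:dkw}
\EE D_K^2\le\int_0^\infty\min\{1,2e^{-2Ku}\}\,du=\frac{1+\ln2}{2K}.
\end{equation}

\begin{proposition}\label{prop:sharp}
For every $\eta>0$, there is a constant $\kappa_\eta$ such that, for every $k\ge2$, every profile has a certificate of size at most $\kappa_\eta k^2$, degree at most $k-1$ and value at most $(1+\eta)/q_k$.
\end{proposition}

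\begin{proof}
For a fixed $k$, apply Lemma~\ref{lem:round}(i) with $f=\varphi=f_k$. Then $\gamma\le2k^2\,\EE D_K$, which tends to $0$ as $K$ grows, by Equation~\ref{eq:dkw}. This settles any finite number of values of $k$. It remains to obtain value $(1+O(\delta))/q_k$ and size $O_\delta(k^2)$ when $\delta>0$ is small and $k$ is large enough in terms of $\delta$.

Let $M$ be the power of $4$ with $\delta^2k^2/4<M\le\delta^2k^2$, and put
\[
k'=k-\lceil(\kappa+2)\delta k\rceil,\qquad x_0=\frac1{\delta^3M},\qquad h=\frac{\delta^6}{k^2},\qquad K=\lceil\delta^{-31}k^2\rceil .
\]
Then $\delta^{-5}k^{-2}\le x_0\le4\delta^{-5}k^{-2}$. We may assume that $h\le x_0\le1/2$ and $k'\ge2$. We apply Lemma~\ref{lem:round}(ii) with
\[
f=f_{k'}\,g_M,\qquad\varphi(x)=f_{k'}(x)+16\delta^6\min\{1,(x_0/x)^2\}.
\]
The size is $O_\delta(k^2)$, and the degree is at most $k'-1+(\kappa+2)\sqrt M\le k-1$. Moreover,
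\[
\int_0^1\varphi\le\frac1{q_{k'}}+32\delta^6x_0\le\frac1{q_{k'}}+\frac{128\delta}{k^2}.
\]
To bound $\gamma$, consider two events.
\begin{enumerate}
\item[(A)] $G_K(x)\ge x/4$ for all $x\in[x_0,1]$. By monotonicity, this holds if $G_K(x)\ge x/2$ at all points $x=2^jx_0\le1$ with $j\ge0$. By Chebyshev's inequality, it fails with probability at most $\sum_j4/(2^jx_0K)\le8\delta^3$.
\item[(B)] $|G_K(x)-x|\le2h$ for all $x\in[0,x_0]$. By monotonicity, this holds if $|G_K(x)-x|\le h$ at all multiples of $h$ in $(0,2x_0]$. By Chebyshev's inequality, it fails with probability at most $(2x_0/h)\cdot2x_0/(Kh^2)\le64\delta^3$.
\end{enumerate}
Under (A), for $x\ge x_0$, we have
\[
f(G_K(x))\le(Mx/4)^{-2}=16\delta^6(x_0/x)^2\le\varphi(x).
\]
Under (B), for $x\le x_0$, we have
\[
f(G_K(x))\le f_{k'}(G_K(x))\le f_{k'}(x)+4k^2h\le\varphi(x).
\]
Since $f\le1$, it follows that $\gamma\le72\delta^3$, and $5\gamma/M=O(\delta/k^2)$. The value is thus at most $1/q_{k'}+O(\delta/k^2)$. We conclude by noting that $q_k\le k^2$ and that $q_k/q_{k'}\le((k+1)/k')^2=1+O(\delta)$ for $k\ge1/\delta$.
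\end{proof}

We can now define the SWF. For $i=0,1,\dots,\lceil\log_2m\rceil$, let $W_i$ minimize $\opp^k_\PP$ among the sets of at most $2^i$ candidates. The output ranking $r^*$ lists $W_0$, then the new members of $W_1$, then those of $W_2$, and so on, and ends with the remaining candidates. All ties are broken by fixed orders. This SWF is deterministic and $k$-wise.

\begin{theorem}\label{thm:main}
For every $\eta>0$, there is a constant $c_\eta$ such that, for all $m$, $k$ and $\PP$, and all $1\le K\le m$,
\[
\opp_\PP(\head_K(r^*))\le\frac{1+\eta}{q_k}+\frac{c_\eta}{K}.
\]
\end{theorem}

\begin{proof}
Let $i$ be the largest index with $2^{i+1}-1\le K$. Then $W_i\subseteq\head_K(r^*)$ and $2^i>K/4$. If $2^i\ge\kappa_\eta k^2$, Proposition~\ref{prop:sharp} and Lemma~\ref{lem:cert} give $\opp^k_\PP(W_i)\le(1+\eta)/q_k$. Otherwise $1/k^2<4\kappa_\eta/K$, and Equation~\ref{eq:coarse} gives $\opp_\PP^k(W_i)=O_\eta(1/K)$.
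\end{proof}

By Theorem~\ref{thm:lower}, the constant $1/q_k$ cannot be lowered, and the second term has the right order. In particular, $k=O(\sqrt K)$ is enough for opposition $O(1/K)$. Conversely, a deterministic guarantee of $\lambda/K$ with $K<m$ seats requires $k\ge2\sqrt{K/\lambda}-1$.

When $K$ is small compared with $k^2$, little is lost with respect to complete rankings, even on each individual profile.

\begin{theorem}\label{thm:instance}
For every $\eta>0$, there is a constant $c'_\eta$ such that, if $k\ge c'_\eta\sqrt K$, a deterministic $k$-wise rule selects on every profile $\PP$ at most $(1+\eta)K$ candidates with opposition at most
\[
\min_{|W|\le K}\opp_\PP(W)+\frac\eta K .
\]
\end{theorem}

\begin{proof}
The rule minimizes $\opp_\PP^k$ among the sets of the allowed size, so it suffices to exhibit a certificate. Let $W\neq\emptyset$ attain the minimum in the statement, and let $\mu$ be uniform on $W\times\{0\}$. Choose a power $M=O_\eta(K)$ of $4$ with $(K/M)^2\le\eta^2/(20\kappa)$, and let $F=g_M(x_r^\mu(\omega))$. This is a certificate for $W$. If $a\notin W$ and $a\succ_rW$ fails, the copies of $a$ have position at least $1/K$, so $F\le(K/M)^2$.

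There is also a certificate $F'$ of size at most $\eta K$, degree $O_\eta(\sqrt K)$ and value at most $20\kappa/(\eta K)$. If $\eta K<\kappa$, take the certificate $F'=1$ for the empty set. Otherwise, apply Proposition~\ref{prop:select} with the largest power of $4$ that is at most $\eta K/\kappa$. The product $FF'$ has degree $O_\eta(\sqrt K)$, and $FF'\le\one[a\succ_rW]+(K/M)^2F'$ for $a\notin W$. Its value is thus at most $\opp_\PP(W)+\eta/K$.
\end{proof}

Lastly, the step from $k=2$ to $k=3$ already makes a qualitative difference.

\begin{proposition}\label{prop:condorcet}
No deterministic $2$-wise rule always returns a Condorcet winning set of fewer than $m$ candidates. A deterministic polynomial time $3$-wise rule always returns a Condorcet winning set of at most $45$ candidates.
\end{proposition}

\begin{proof}
The first claim is Theorem~\ref{thm:lower} with $q_2=2$. For the second, apply Lemma~\ref{lem:round}(i) with $f(x)=f_3(x)=(1-3x/2)^2$, $\varphi=\sqrt2f$ and $K=45$. The inequality $(u+v)^2\le\sqrt2u^2+(2+\sqrt2)v^2$ gives $f(G_K(x))\le\varphi(x)+\frac94(2+\sqrt2)D_K^2$. By Equation~\ref{eq:dkw}, the value is at most
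\[
\frac{\sqrt2}4+\frac94(2+\sqrt2)\,\frac{1+\ln2}{90}<0.499 .
\]
At an outsider $a$, the certificate is $f$ applied to the fraction of the $45$ drawn candidates that are ranked above $a$. The rule computes the value of this certificate for each multiset of $45$ candidates and keeps the best one.
\end{proof}

\section{A Polynomial Time Algorithm Based on Polls}\label{sec:poll}

The certificates of Section~\ref{sec:upper} have large weights, so they require very accurate contest results. In this section, we determine what remains possible with limited accuracy. A \emph{$k$-wise poll of size $N$} asks at most $N$ questions, which may be chosen adaptively and at random. Each question presents at most $k$ candidates to a voter drawn independently from $\PP$, who names her favorite.

\begin{theorem}\label{thm:poll}\leavevmode
\begin{enumerate}
\item[(i)] For every integer $1\le\ell\le k$, there is an algorithm that uses a $k$-wise poll of size $N=O(2^\ell k^{O(1)}m\log^2m)$, runs in time polynomial in $N$, and returns a ranking $r$ such that, for every profile and every $K$,
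\[
\EE\,\opp_\PP(\head_K(r))=O\Big(\frac1K+\frac1{k\ell}\Big).
\]
\item[(ii)] Let $N\ge2$ and $K\le m/2$. Every algorithm that selects $K$ candidates from a $k$-wise poll of size $N$ has expected opposition
\[
\Omega\Big(\frac1K+\frac1{k\min\{k,\log N\}}\Big)
\]
on some profile. This holds even if each voter ranks all the candidates presented to her.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $b$ be the power of $4$ with $k/(4\ell)<b\le k/\ell$. Run $\textsc{Select}(M,b)$ for each power $M$ of $4$ with $M\le k\ell/(4\kappa^2)$. List the resulting sets $W_M$ by increasing $M$, skipping repeated candidates, and append the remaining candidates. For these values of $M$,
\[
\kappa\sqrt{Mb}\le k/2\le k-1\qquad\text{and}\qquad\kappa\sqrt{M/b}\le\ell .
\]
By Proposition~\ref{prop:select}(iii), the statistics to be estimated have degree at most $k-1$ and a weight $w$ with $w^2\le4M2^\ell$.

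To estimate a mean at $a$, draw $s$ uniformly, and draw a pair $(\xi,S)$ for $(a,s)$ by following the construction of the statistic. Present $S\cup\{a\}$ to a voter. Record $\xi$ if she names $a$, and $0$ otherwise. This estimator is unbiased and bounded by $w$ in absolute value. A run needs $Q=(J+1)Tm$ estimates. By Hoeffding's inequality, $O(w^2\varepsilon^{-2}\log(2QM))$ questions per estimate make all errors at most $\varepsilon$, except with probability $1/M$. Truncating the estimates to $[0,1]$ does not increase the errors. Since $M\le k^2$, the poll has the announced size, and each question is generated in polynomial time.

By Proposition~\ref{prop:select}(ii), $\EE\,\opp_\PP(W_M)\le6/M$. The sets up to $W_M$ contain at most $4\kappa M/3$ candidates in total. Hence $\head_K(r)$ contains $W_M$ for the largest power $M$ of $4$ that is at most $\min\{3K/(4\kappa),k\ell/(4\kappa^2)\}$. This gives the bound, which is trivial if there is no such power.

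(ii) The term $1/K$ is obtained as in Theorem~\ref{thm:lower}. For the other term, let $\ell=\lceil\log_2(4N)\rceil$. On the uniform profile, some candidate $a$ is left out with probability at least $1/2$.

If $\ell\ge k$, take the profile $\PP_a$ from the proof of Theorem~\ref{thm:lower}. The answers have the same law as on the uniform profile, so the expected opposition is at least $1/(2q_k)\ge1/(2k^2)$.

If $\ell<k$, apply Lemma~\ref{lem:hidden} with $L=\ell/(6k)$. The law of each answer changes by at most $(ekL/\ell)^\ell\le2^{-\ell}\le1/(4N)$ in total variation. The executions on $\PP_a$ and on the uniform profile can thus be coupled so that they coincide with probability at least $3/4$. On $\PP_a$, candidate $a$ is then left out with probability at least $1/4$, and the expected opposition is at least $L/(4q_\ell)\ge1/(24k\ell)$.
\end{proof}

Suppose that $N\ge m^{c}$ for a large enough absolute constant $c$. Then part (i) applies with $\ell=\min\{k,\lfloor\frac12\log_2N\rfloor\}$, and the two bounds agree up to a constant factor for all $K\le m/2$. For instance, expected opposition $O(1/K)$ can be obtained by showing $O(\sqrt K)$ candidates to each of $2^{O(\sqrt K)}m\log^2m$ voters.

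\section{Utilitarian Distortion of $k$-Wise Rules}\label{sec:dist}

Our tools also apply to the choice of a single winner. We return to exact contest results. Suppose that each voter has nonnegative utilities that sum to $1$ and are nonincreasing along her ranking. Let $\sw(a)$ be the average utility of $a$, extended linearly to lotteries. The \emph{distortion} of a randomized rule is the worst-case ratio between $\max_a\sw(a)$ and the welfare of its lottery. With complete rankings, every rule has distortion $\Omega(\sqrt m)$ \cite{boutilier}. Ebadian et al.\ \cite{ekps} match this bound by mixing a stable lottery with the uniform one, and we follow their scheme.

\begin{theorem}\label{thm:dist}
Under unit-sum utilities, the optimal distortion of a randomized $k$-wise rule is $\Theta(\sqrt m+m/k^2)$.
\end{theorem}

\begin{proof}
Let $p=\min\{\lfloor k/2\rfloor,\lfloor m^{1/4}\rfloor\}$, $M=p^2$ and $g=g_{p,1}$. Since $\deg g\le k-1$, the set of lotteries satisfying Lemma~\ref{lem:eq} for $\varphi=g$ only depends on the contests of size at most $k$. The rule picks such a lottery $\Delta$ and mixes it equally with the uniform lottery, whose welfare is $1/m$.

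Fix a candidate $a$ and a voter with ranking $r$ and utilities $u$. Let $x=x_r^\Delta((a,s))$. Every copy above $(a,s)$ has utility at least $u(a)$, so $u(\Delta)\ge x\,u(a)$. As $1\le Mx+g(x)$ and $u(a)\le1$, we get $u(a)\le Mu(\Delta)+g(x)$. Averaging over $s$ and over the voters, and using $M^2\le m$, gives
\[
\sw(a)\le M\sw(\Delta)+\frac2M\le\frac{4m}{M}\cdot\frac12\Big(\sw(\Delta)+\frac1m\Big).
\]
The distortion is thus at most $4m/M=O(\sqrt m+m/k^2)$.

Conversely, a $k$-wise rule returns the same lottery on all the profiles $\PP_a$ from the proof of Theorem~\ref{thm:lower}. Some candidate $a$ has probability at most $1/m$ in this lottery. In $\PP_a$, let the voters who rank $a$ first give it utility $1$, and let the others give $1/m$ to every candidate. Then $\sw(a)\ge1/q_k$, while every other candidate has welfare at most $1/m$. The lottery has welfare at most $2/m$, so the distortion is at least $m/(2q_k)$. The bound $\Omega(\sqrt m)$ of \cite{boutilier} completes the proof.
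\end{proof}

Contests of size $\Theta(m^{1/4})$ are therefore necessary and sufficient to match the distortion of complete rankings up to a constant factor.

\section{Conclusion}

We have measured what is gained by moving from pairwise comparisons to setwise contests. With exact results, the fraction of the electorate that can be overlooked falls from $1/2$ to $1/\lfloor(k+1)^2/4\rfloor$. A single ranking comes within a factor $1+\eta$ of this threshold in its first $O_\eta(k^2)$ positions. With a poll of size $N$, at least a fixed power of $m$, the role of $k^2$ is played by $k\min\{k,\log N\}$. The same quadratic gain appears in the distortion of randomized rules.

Several questions remain open. The SWF of Theorem~\ref{thm:main} relies on exhaustive search, and the algorithm of Section~\ref{sec:poll} loses a large constant factor. It would be valuable to reach the threshold with a rule as simple to state as the $k$-wise Kemeny rule, and to know whether such a rule can satisfy monotonicity or reinforcement. When $K$ is proportional to $k^2$, we only know the best opposition up to a constant factor. Finally, the number $45$ in Proposition~\ref{prop:condorcet} is surely not optimal, and we do not know whether three-way contests require larger Condorcet winning sets than complete rankings do.

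\end{document}
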